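# Sharp limits of least-squares output layers, with an application to a PDE-based neural network

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how fast a least-squares output layer on fixed features can learn while interpolating noisy labels. For every feature map into a separable Hilbert space that interpolates almost surely, the expected excess risks satisfy $\sum_m R_m/m=\infty$. Conversely, every nonincreasing slowly varying rate with a divergent series is attained by a fixed feature map, for uniform inputs on an interval, bounded labels and Hölder targets. If the interpolating features are real analytic and the inputs have a density, then $\limsup R_m=\infty$. We apply these results to the continuum form of Honda's sigmoid PDE-based network, with bounded labels, truncated predictions and a bounded input density. No single bounded hidden weight is consistent for all smooth targets. Two suitable weights, used alternately as the sample grows, interpolate and attain the minimax rate for a prescribed Hölder class.**

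***Index Terms*—partial differential equation, neural network, minimum-norm interpolation, Gaussian process.**

## I. Introduction

Honda [1] proposed a regression method based on a neural network whose hidden layers form a nonlinear diffusion equation [2]. The hidden weight is searched by Bayesian optimization, and the output weight is fitted by least squares. The theoretical question of [1] is whether such a scheme learns. In the continuum model the output weight is a function, so least squares generically interpolates the data. It does so with a kernel whose eigenvalues and eigenfunctions are unknown. We therefore ask what an interpolating least-squares layer can achieve with *arbitrary* features.

Let $R_m$ be the expected excess risk with $m$ samples. Suppose that the labels are bounded and that their conditional variance is bounded below. We prove the following.

1. Every fixed feature map into a separable Hilbert space that interpolates almost surely has $\sum_mR_m/m=\infty$. Thus no such map achieves a polynomial rate, or even $(\log m)^{-1-\varepsilon}$. Among nonincreasing slowly varying rates, divergence of this series is exactly the condition for attainability (Theorems V.1 and V.2).
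2. If the map is also real analytic and the inputs have a density, the risk is unbounded (Theorem V.3).
3. For the network of [1], with truncated predictions and a bounded input density, one bounded hidden weight never suffices for consistency on all smooth targets. Two suffice for the minimax rate at a prescribed smoothness (Theorems VI.1 and VI.2).

The lower bounds come from one inequality. It says that whenever more data reduce the posterior variance of the associated Gaussian process by a fixed proportion, the interpolant transmits label noise to its predictions.

## II. Terms and notations

### A. General notations

We put $I=(0,1)$ and $\mathcal H_T=(0,T)\times I\times I$. Hilbert spaces are real and separable. A map from an open subset of $\mathbb R^d$ to a Hilbert space is *real analytic* if it locally extends to a bounded holomorphic map into the complexification. The canonical feature map of a real-analytic positive definite kernel has this property.

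A positive nonincreasing sequence is *slowly varying* if $r_{2m}/r_m\to1$. We write $C^\beta$ for the Hölder space of order $\beta>0$. The letters $c,C$ denote positive constants.

### B. Least squares and Gaussian processes

Let $(\xi_i,y_i)_{i\ge0}$ be i.i.d. in $\mathcal X\times[-1,1]$, with input law $\mu$ and regression function $f^*(\xi)=\mathbb E[y\mid\xi]$. Index $0$ is the test point. The labels are *noisy* if $\operatorname{Var}(y\mid\xi)\ge\sigma^2>0$ almost surely.

For a measurable map $\Phi:\mathcal X\to H$, let $\hat w$ be the minimum-norm minimizer of $\sum_{i=1}^m(y_i-\langle w,\Phi(\xi_i)\rangle)^2$. Put $\hat f_m=\langle\hat w,\Phi\rangle$ and
$$R_m=\mathbb E\big(\hat f_m(\xi_0)-f^*(\xi_0)\big)^2 .$$
We define $\bar R_m\le R_m$ in the same way, with the prediction truncated to $[-1,1]$.

**Definition II.1.** *We say that $\Phi$ interpolates if, for every $m$, the vectors $\Phi(\xi_1),\dots,\Phi(\xi_m)$ are almost surely linearly independent.*

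In this case, let $H_m$ be their span, and let $\sum_i\ell_i\Phi(\xi_i)$ be the projection of $\Phi(\xi_0)$ on $H_m$. Then $\hat f_m(\xi_0)=\sum_i\ell_iy_i$. We set
$$v_m=\sum_{i=1}^m\ell_i^2,\qquad s_m=\operatorname{dist}(\Phi(\xi_0),H_m)^2>0 .$$
Here $v_m$ measures the amplification of noise. The quantity $s_m$ is the posterior variance, after noiseless observations, of the Gaussian process with covariance $\langle\Phi(\xi),\Phi(\xi')\rangle$.

**Lemma II.1.** *If $\Phi$ interpolates and the labels are noisy, then $R_m\ge\sigma^2\mathbb Ev_m$ and $\bar R_m\ge c\sigma^8\,\mathbb E\min\{1,v_m\}$.*

*Proof.* Given the inputs, the error is $W=b+\sum_i\ell_i\varepsilon_i$, where $b$ is constant and the $\varepsilon_i$ are independent and centered, with $|\varepsilon_i|\le2$. Hence $\mathbb EW^2\ge b^2+\sigma^2v_m$ and $\mathbb EW^4\le C(b^2+v_m)^2$. The Paley–Zygmund inequality gives $W^2\ge\sigma^2v_m/2$ with probability at least $c\sigma^4$. Since $|f^*|\le1-\sigma^2/2$, the truncated error is at least $\min\{|W|,\sigma^2/2\}$ in absolute value. ∎

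## III. Related works

Bartlett et al. [3] characterized benign overfitting for features with independent sub-Gaussian coordinates. In fixed dimension, inconsistency is known for Laplace kernels [4], for Sobolev spaces [5], [6], [7], and for translation-invariant kernels on grids [8]. Mallinar et al. [9] predicted catastrophic overfitting for rapidly decaying spectra from a Gaussian universality ansatz. Cheng et al. [10] proved results in this direction under assumptions on the distribution of the features. Theorem V.3 needs no such assumptions.

Two works are closest to Theorem V.1. Li, Zhang and Lin [11] proved a lower bound $m^{-\varepsilon}$ for Hölder kernels with polynomial eigenvalue decay and a matching embedding index. Their bound holds at every large $m$, whereas ours concerns a series and requires none of these conditions. Holzmüller [12] proved the distribution-independent bound $\sigma^2m/(p+1-m)$ for $p\ge m$ features, which vanishes as $p\to\infty$. He also noted that the Kronecker kernel, whose feature space is not separable, transmits no noise. Our use of analyticity to verify interpolation follows [12].

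Singular local averages [13] can interpolate at minimax rates. So can "spiky-smooth" kernels that change with $m$, as shown by Haas et al. [6]. Theorem VI.2 borrows their idea of a narrow kernel component that acts as a ridge penalty, and realizes it with only two fixed networks.

## IV. Formulation

Fix $\nu,T>0$ and the sigmoid $\phi(z)=1/(1+e^{-z})$. An input $\xi\in\mathbb R^d$ is encoded by the step function $u_0$ that equals its $j$-th coordinate on $((j-1)/d,j/d]$. The network of [1] is
$$\begin{cases}u_t-\nu u_{xx}=\phi\Big(\displaystyle\int_Iw_1(t,x,y)\,(u(t,y)+1)\,\mathrm dy\Big),\\ u(0,\cdot)=u_0-1,\qquad u(t,\cdot)|_{\partial I}=0 .\end{cases}\tag{IV.1}$$

Let $U(t)$ be the Dirichlet heat semigroup, which multiplies $\sin n\pi x$ by $e^{-\lambda_nt}$, where $\lambda_n=\nu\pi^2n^2$. For $w_1\in L_2(\mathcal H_T)$, Picard iteration gives a unique mild solution in $C([0,T];L_2(I))$. It defines a continuous feature map
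$$\Phi_{w_1}(\xi)=u(T,\cdot)\in L_2(I).$$

Problem (P) of [1] fits the output weight by least squares and minimizes the remaining training error over $w_1$. We read its pseudoinverse in the Moore–Penrose sense, so the predictor is $\hat f_m$ with $\Phi=\Phi_{w_1}$. Our results concern this estimator. They do not conflict with the existence of other learners, such as structural risk minimization, for the same hypothesis set.

## V. Learning curves of fixed features

### A. Main results

**Theorem V.1.** *Suppose that $\Phi$ interpolates. For $1\le k\le m/2$,*
$$\mathbb E\Big[1-\frac{s_m}{s_{m-k}}\Big]\le4\,\mathbb E\min\Big\{1,\frac{2k}{m}v_m\Big\}.\tag{V.1}$$
*Moreover, if the labels are noisy, then*
$$\sum_{m}\frac{R_m}{m}=\sum_m\frac{\bar R_m}m=\infty .$$

**Theorem V.2.** *Let $\mu$ be uniform on $[0,1)$, and let $(r_m)$ be positive, nonincreasing and slowly varying. The following are equivalent.*

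*(i) $\sum_mr_m/m=\infty$.*

*(ii) Some bounded interpolating feature map has $R_m=O(r_m)$ for every law of the labels in $[-1,1]$ whose regression function is Hölder continuous.*

**Theorem V.3.** *Let $\Phi$ be real analytic on an open set $\Omega\subset\mathbb R^d$, let $\mu$ have a density on $\Omega$, and suppose that $\Phi$ interpolates. Then, for all sufficiently large $M$,*
$$\limsup_{m\to\infty}\mathbb E\min\{M,v_m\}\ge c_d\log M,$$
*where $c_d>0$ depends only on $d$. For noisy labels, therefore, $\limsup R_m=\infty$ and $\limsup\bar R_m>0$.*

### B. Proof of Theorem V.1

Let $\Phi_0^*,\dots,\Phi_m^*$ be the dual basis of $\Phi(\xi_0),\dots,\Phi(\xi_m)$ in their span, and put $e_i=\Phi_i^*/\|\Phi_i^*\|$. When $\Phi(\xi_i)$ is projected on the other $m$ features, the residual is $\Phi_i^*/\|\Phi_i^*\|^2$. The coefficient of $\Phi(\xi_j)$ in this projection is $\ell_{ij}=-\langle\Phi_i^*,\Phi_j^*\rangle/\|\Phi_i^*\|^2$. Hence
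$$\langle e_i,e_j\rangle^2=\ell_{ij}\ell_{ji}\qquad(i\ne j).\tag{V.2}$$

Take disjoint index sets $J,J'$ of size $k$ with $0\in J'$. Let $\Pi$ be the projection on $\operatorname{span}\{e_j:j\in J\}$. If the points of $J$ are deleted, the dual vector of $i\notin J$ becomes $\Phi_i^*-\Pi\Phi_i^*$. Therefore $\|\Pi e_i\|^2$ has the law of $1-s_m/s_{m-k}$.

Put $N=J\cup J'$, $t_i=\sum_{j\in N\setminus\{i\}}\ell_{ij}^2$ and $G=\{i\in N:t_i\le1\}$. Let $\Sigma$ be the Gram matrix of $(e_i)_{i\in G}$. The vectors $f_i=\sum_{j\in G}(\Sigma^{-1/2})_{ij}e_j$ are orthonormal. By (V.2) and the inequality $2ab\le a^2+b^2$,
$$\sum_{i\in G}\|e_i-f_i\|^2=\|\Sigma^{1/2}-\mathbf I\|_F^2\le\|\Sigma-\mathbf I\|_F^2\le\sum_{i\in G}t_i .$$

We have $\sum_{i\in G}\|\Pi f_i\|^2\le\operatorname{tr}\Pi=k$. Also, $\|\Pi f_j\|^2\ge1-\|e_j-f_j\|^2$ for $j\in J\cap G$. Subtraction gives
$$\sum_{i\in J'\cap G}\|\Pi f_i\|^2\le|J\setminus G|+\sum_{j\in J\cap G}\|e_j-f_j\|^2 .$$
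We bound $\|\Pi e_i\|^2$ by $2\|\Pi f_i\|^2+2\|e_i-f_i\|^2$ on $G$, and by $1$ elsewhere. This yields the deterministic estimate
$$\sum_{i\in J'}\|\Pi e_i\|^2\le2|N\setminus G|+2\sum_{i\in G}t_i=2\sum_{i\in N}\min\{1,t_i\}.$$
Taking expectations, we obtain $\mathbb E[1-s_m/s_{m-k}]\le4\,\mathbb E\min\{1,t_0\}$. The average of $t_0$ over all permutations of $\xi_1,\dots,\xi_m$ is $(2k-1)v_m/m$. Jensen's inequality now gives (V.1).

Since $H$ is separable, $\Phi(\xi_0)$ almost surely lies in the support of its law, so $s_m\to0$. Fix $\tau\in[1,2]$ and put $m_j=\lceil\tau2^j\rceil$. The positive ratios $s_{m_j}/s_{m_{j-1}}$ have product zero, whence $\sum_j(1-s_{m_j}/s_{m_{j-1}})=\infty$ almost surely.

As $m_j\le2m_{j-1}$, (V.1) gives $\sum_j\mathbb E\min\{1,v_{m_j}\}=\infty$. Integration with respect to $\mathrm d\tau/\tau$ gives $\sum_m\mathbb E\min\{1,v_m\}/m=\infty$. Lemma II.1 completes the proof. ∎

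### C. Proof of Theorem V.2

Theorem V.1, applied to pure noise, shows that (ii) implies (i). Assume (i). Slow variation gives $m^{-\gamma}=o(r_m)$ for every $\gamma>0$. It also gives $r_{2^k}\le C(m/2^k)^{1/2}r_m$ for $2^k\le m$.

*Step 1: the features.* Put $n_k=\lceil2^kr_{2^k}\rceil\le C2^kr_{2^k}$. Starting from $0$, lay down consecutively $n_0$ half-open intervals of length $1$, then $n_1$ of length $1/2$, and so on. By (i), they cover $[0,\infty)$. Those in $[j,j+1)$, translated to $[0,1)$, form a finite dyadic partition $\mathcal P_j$. These partitions are nested, and their mesh tends to zero.

We build a tree with two kinds of nodes.

- A *cell* of level $j$ is a member of $\mathcal P_j$. It has resistance $\varrho=4^{-j}$.
- A *link* of level $j\ge1$ is a dyadic interval $b$ that strictly contains a cell of level $j$ and is strictly contained in one of level $j-1$. It has resistance $\varrho=4^{-j}|b|$.

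The nodes containing a point form a ray, ordered by level and then by decreasing length. Each resistance is assigned to the edge above its node, and the root is attached to a ground vertex. Define
$$\Phi(\xi)=\big(\sqrt{\varrho(b)}\,\mathbf 1_{\{\xi\in b\}}\big)_b\in\ell_2 .$$
This map is bounded, and distinct points have linearly independent features.

*Step 2: an electrical estimate.* A vector $w$ defines a potential that vanishes at the ground and has increments $\sqrt{\varrho(b)}w_b$. Its energy is $\|w\|^2$, and its limit along the ray of $\xi$ is $\langle w,\Phi(\xi)\rangle$. Thus $\hat f_m$ is the harmonic extension of the labels. Call a node *occupied* if it contains a training point. Discarding the other nodes and merging terminal rays gives a finite network, to which the standard theory applies [14, Ch. 2].

Let $b_0$ be the deepest occupied node containing $\xi_0$. Inject a unit current at $b_0$, with the ground and all training points held at potential zero. Then $\ell_i$ is the current leaving at $\xi_i$. In particular, $\ell_i\ge0$ and $\sum_i\ell_i\le1$. If $\mathcal R$ is the effective resistance, an edge of resistance $\varrho$ carries current at most $\mathcal R/\varrho$.

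Let $a$ be the deepest occupied cell containing $\xi_0$, let $j-1$ be its level, and put $\eta=4^{-j}$. For a node $b$ on the path from $b_0$ to $a$, let $N_b$ be the number of occupied level-$j$ cells in $b$. Send a unit flow from $b_0$ up to $b$, and then divide it equally among $N_b$ rays through these cells. The links contribute energy at most $2\eta|b|$, and the remaining parts of the rays at most $2\eta/N_b$. By Thomson's principle,
$$\mathcal R\le2\eta\,(|b|+1/N_b).\tag{V.3}$$
Every path from $b_0$ to a training point crosses an edge of resistance at least $\eta$. Hence $v_m\le\max_i\ell_i\le\mathcal R/\eta$.

*Step 3: counting.* Let each of the $m+1$ points serve in turn as the test point. A cell can occur as $a$ only if it contains at least two points. It then occurs at most $N_a+1$ times, always with the same value $N_a\ge1$. By exchangeability,
$$\mathbb E\frac1{N_a}\le\frac2{m+1}\sum_kn_k\min\{1,(m+1)^24^{-k}\}\le Cr_m.\tag{V.4}$$

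*Step 4: the risk.* Let $m$ be large. Except with probability $2me^{-m^{1/8}}$, every dyadic interval of length at least $m^{-7/8}$ is occupied. Since $|\hat f_m|\le1$, we may restrict attention to this event. Let $\omega$ be the modulus of continuity of $f^*$.

If $|a|\le m^{-1/8}$, use (V.3) with $b=a$. Both $v_m$ and the current leaving $a$ upward are at most $2(m^{-1/8}+1/N_a)$.

If $|a|>m^{-1/8}$, let $b\subset b'$ be the largest dyadic intervals containing $\xi_0$ with lengths at most $m^{-1/2}$ and $m^{-1/8}$, respectively. The level-$j$ cell of $\xi_0$ is unoccupied, so it is shorter than $m^{-7/8}$. Thus $b$ and $b'$ are occupied links.

All level-$j$ cells in $b$ have length at most $m^{-3/4}$. Otherwise $b$ would contain all $n_k$ intervals of some intermediate length $2^{-k}$, whose total length is at least $r_m>m^{-1/2}$. It follows that $N_b\ge cm^{1/4}$. By (V.3), $v_m\le Cm^{-1/4}$, and the current leaving $b'$ upward is at most $\mathcal R/(\eta|b'|)\le Cm^{-1/8}$.

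In both cases the conditional variance is at most $v_m$. The conditional bias is at most $\omega(m^{-1/8})$ plus twice the upward current. With (V.4), we obtain
$$R_m\le C\big(r_m+m^{-1/8}+\omega(m^{-1/8})^2\big)=O(r_m).\qquad∎$$

### D. Two lemmas

The first lemma is a local form of the classical minimum modulus estimates [15].

**Lemma V.1.** *Let $Q\subset\mathbb R^d$ be a closed cube of side $\delta$, where $\delta$ is small in terms of $d$. Let $F:Q\to H$ be not identically zero. Suppose that $F$ extends holomorphically, with norm at most $1$, to the complex unit ball about each point of $Q$. Put $h=-\log\|F\|$ and $A=\min_Qh$. Then*
$$\frac1{|Q|}\int_Q(h-A)\le\frac{C_dA}{\log(1/\delta)} .$$

*Proof.* Let $x_*$ attain the minimum, and put $\rho=\sqrt d\,\delta\le1/8$. For a real unit vector $e$, consider
$$g(\zeta)=\langle F(x_*+\zeta e),F(x_*)\rangle/\|F(x_*)\|$$
on the unit disc. It satisfies $|g|\le1$ and $|g(0)|=e^{-A}$.

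Let $\zeta_1,\dots,\zeta_n$ be its zeros in $|\zeta|\le\sqrt\rho$. Write $g=g_0\prod_jB_j$ with $B_j(\zeta)=(\zeta-\zeta_j)/(1-\bar\zeta_j\zeta)$. Then $|g_0|\le1$, and evaluation at $0$ gives $n\le2A/\log(1/\rho)$.

For $0\le\zeta\le\rho$, Harnack's inequality in the disc of radius $\sqrt\rho$ gives $\log|g_0(0)/g_0(\zeta)|\le4\sqrt\rho A$. Moreover,
$$\log|B_j(0)/B_j(\zeta)|\le\log2+\log(1+\rho/|\zeta-\zeta_j|),$$
and the mean of the right side over $[0,\rho]$ is bounded by an absolute constant. Thus the mean of $(-\log|g|-A)_+$ over $[0,\rho]$ is at most $CA/\log(1/\rho)$. Since $h\le-\log|g|$ along the ray, integration in polar coordinates about $x_*$ proves the claim. ∎

The second lemma says that a few arbitrary directions can be replaced by random samples. It uses the maximal-volume principle [16].

**Lemma V.2.** *Fix $\xi_1,\dots,\xi_m$, with $m\ge0$. Suppose that $H'\supset H_m$, that $\dim(H'\ominus H_m)\le k$, and that $\operatorname{dist}(\Phi,H')\le\varepsilon$ on $Q$. Then*
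$$\mathbb P\big(\xi_0\in Q,\ \operatorname{dist}(\Phi(\xi_0),H_{m+n})>(k+1)\varepsilon\big)\le\frac k{n+1}.$$

*Proof.* Consider those of $\xi_0,\xi_{m+1},\dots,\xi_{m+n}$ that lie in $Q$, and project their features on $H'\ominus H_m$. Among the projections, choose a basis of their span with maximal volume. By Cramer's rule, every other projection is a combination of this basis with coefficients in $[-1,1]$.

Hence, with at most $k$ exceptions, the feature of each point in $Q$ is within $(k+1)\varepsilon$ of the span of $H_m$ and the other $n$ features. Exchangeability gives the bound. ∎

### E. Proof of Theorem V.3

*Step 1: localization.* Choose a compact set $\mathcal K\subset\Omega$ with $\mu(\mathcal K)\ge3/4$. After dilating the inputs and rescaling $\Phi$, we may assume that $\Phi$ extends holomorphically, with norm at most $1$, to the complex unit ball about every point within distance $1$ of $\mathcal K$.

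For large $M$, let $\delta$ be the smallest dyadic number with $\delta^{d+1}\ge M^{-1/2}$. Call a dyadic cube $Q$ of side $\delta$ *regular* if:

- it meets $\mathcal K$;
- $\mu(Q)\ge\delta^{d+1}$;
- $\mu(\cdot\mid Q)$ is within total variation distance $1/20$ of the uniform law on $Q$.

The dyadic averages of the density converge in $L_1$, and only $O(\delta^{-d})$ cubes meet $\mathcal K$. So the regular cubes have total mass at least $1/2$ when $M$ is large. Put $\eta=20C_d/\log(1/\delta)$, so that $\eta\le C'_d/\log M$.

Fix a regular cube $Q$, and write $\mathbb P_Q$ for probability conditional on $\xi_0\in Q$. Let $h_m=-\log\operatorname{dist}(\Phi,H_m)$, and let $\alpha_m$ be the smallest median of $\min_{\bar Q}h_m$. The sequence $(\alpha_m)$ is nondecreasing. Apply Lemma V.1 to the projection of $\Phi$ on $H_m^\perp$. Markov's inequality and regularity give
$$\mathbb P_Q\big(h_m(\xi_0)\le(1+\eta)\alpha_m\big)\ge\tfrac12\cdot\tfrac9{10}.\tag{V.5}$$

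*Step 2: lower bounds for $h_m$.* Put $\theta=1/(4M)$. We use the following concentration inequality [17]. If a set of $m$-tuples has product measure at least $1/2$, then a random tuple has Hamming distance at least $k$ from it with probability at most $2e^{-k^2/m}$.

Apply this to $\{\min_{\bar Q}h_m\ge\alpha_m\}$ with $k=\lfloor m^{2/3}\rfloor$. With probability $1-o(1)$, adjoining at most $k$ features to $H_m$ gives a space within $e^{-\alpha_m}$ of $\Phi$ on $Q$. By Lemma V.2, uniformly in $m'\ge(1+\theta/2)m$,
$$\mathbb P_Q\big(h_{m'}(\xi_0)\ge\alpha_m-\log m\big)\to1\qquad(m\to\infty).\tag{V.6}$$

Next, the Taylor coefficients of $\Phi$ of degree less than $q$, taken at the center of $Q$, span a space of dimension at most $q^d$. By Cauchy's estimates, this space is within $e^{-q}$ of $\Phi$ on $Q$. Use Lemma V.2 with $m=0$ and $q=\lfloor n^{1/(2d)}\rfloor$, and compare the result with (V.5). We obtain
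$$\alpha_n\ge n^{1/(3d)}\quad\text{for large }n.\tag{V.7}$$

*Step 3: growth of the median.* Put
$$m_j=\lceil(1+\theta)^j\rceil,\qquad a_j=\alpha_{m_j},\qquad D_j=1-s_{m_j}/s_{m_{j-1}}.$$
Let $L=\limsup_m\mathbb E\min\{M,v_m\}$. We may assume that $L\le\log M$. For large $j$ we have $2(m_j-m_{j-1})/m_j\le1/M$, so (V.1) gives
$$\mathbb ED_j\le4(L+1)/M.\tag{V.8}$$

Suppose that $i$ is large, $j>i$, and $a_j\ge(1+2\eta)a_i$. By (V.5)–(V.7), with $\mathbb P_Q$-probability at least $2/5$,
$$h_{m_{j+1}}(\xi_0)-h_{m_i}(\xi_0)\ge\frac{\eta}{1+2\eta}a_j-\log m_j\ge1 .$$
On this event, $\sum_{l=i+1}^{j+1}D_l\ge1-s_{m_{j+1}}/s_{m_i}\ge1/2$. Therefore
$$\sum_{l=i+1}^{j+1}\mathbb E[D_l;\ \xi_0\in Q]\ge\mu(Q)/5.\tag{V.9}$$
Since $\mu(Q)\ge M^{-1/2}$, the case $j=i+1$ contradicts (V.8) when $M$ is large. Thus $a_{i+1}<(1+2\eta)a_i$ for all large $i$.

*Step 4: summation.* Start from a large $i_0$. Given $i_t$, let $j$ be the first index with $a_j\ge(1+2\eta)a_{i_t}$, and put $i_{t+1}=j+1$. Each block $(i_t,i_{t+1}]$ satisfies (V.9), and $a_{i_{t+1}}\le(1+2\eta)^3a_{i_t}$.

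By (V.7), $\log a_n\ge n\theta/(6d)$ for large $n$. Hence at least $n\theta/(36d\eta)-O(1)$ blocks end before $n$. Summing (V.9) over these blocks and over the finitely many regular cubes, and using (V.8), we find
$$\frac{4(L+1)}M\ge\liminf_{n\to\infty}\frac1n\sum_{l\le n}\mathbb ED_l\ge\frac{\theta}{360\,d\eta}.$$
Thus $L+1\ge1/(5760\,d\eta)$, which proves the main assertion. The assertions on the risks follow from Lemma II.1 and $\min\{1,v\}\ge\min\{M,v\}/M$. ∎

## VI. Application to the PDE-based network

### A. Main results

In this section $\mathcal X=[-1,1]^d$. Theorem V.1 applies to every $w_1\in L_2(\mathcal H_T)$ whose feature map interpolates. For bounded weights we can say more.

**Theorem VI.1.** *Let $w_1\in L_\infty(\mathcal H_T)$, let $\mu$ have a density, and let the labels be noisy. One of the following holds.*

*(i) The functions $\langle w_0,\Phi_{w_1}(\cdot)\rangle$ form a finite-dimensional space $V$. Then $\bar R_m\to0$ is possible only if $f^*$ agrees $\mu$-almost everywhere with an element of $V$.*

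*(ii) The features span an infinite-dimensional space. Then $\Phi_{w_1}$ interpolates, $\limsup R_m=\infty$, and $\limsup\bar R_m>0$.*

*Case (ii) holds for almost every $w_1$ under any Gaussian measure on $C(\overline{\mathcal H_T})$ with full support.*

Suppose that a search for Problem (P) draws its first point from such a measure, independently of the data and possibly conditioned on a ball. Almost surely, its first objective value is zero. If it replaces its best point only after a strict improvement, it returns that first point, and (ii) applies to the realized weight. The next theorem shows that a choice between two suitable weights removes the obstruction.

**Theorem VI.2.** *Let $\beta,\delta>0$. There exist weights $w',w''$ with $L_\infty$ norms at most $\delta$, and a partition $\mathbb N=\mathbb N'\cup\mathbb N''$, with the following property. Use $w'$ when $m\in\mathbb N'$ and $w''$ when $m\in\mathbb N''$. For every distribution with a bounded input density $p$ and labels in $[-1,1]$, the least-squares output layer interpolates almost surely, and $\bar R_m\to0$. If $f^*\in C^\beta(\mathcal X)$, then*
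$$\bar R_m\le C\,m^{-2\beta/(2\beta+d)},$$
*where $C$ depends only on $d$, $\beta$, $\|p\|_\infty$ and $\|f^*\|_{C^\beta}$.*

This is the minimax rate [18]. The theorem also shows that $\limsup\bar R_m$ cannot be replaced by $\liminf\bar R_m$ in Theorems V.3 and VI.1.

### B. Proof of Theorem VI.1

The argument of $\phi$ in (IV.1) is a continuous polynomial map of $(w_1,u)\in L_\infty\times C([0,T];L_2)$ into $L_\infty$. The sigmoid is bounded and holomorphic in a strip. The mild equation is therefore analytic in $(u,w_1,\xi)$. Its derivative in $u$ is the identity minus a Volterra operator, and so is invertible. By the analytic implicit function theorem, $\Phi_{w_1}(\xi)$ is jointly analytic on $L_\infty\times\mathbb R^d$.

If the features span an infinite-dimensional space, each Gram determinant is a nonzero analytic function of the inputs. It vanishes only on a null set, and Theorem V.3 gives (ii).

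Otherwise $V$ is finite-dimensional. If $\bar R_m\to0$, the truncations of some sequence $g_n\in V$ converge to $f^*$ almost everywhere. Since $|f^*|<1$, the $g_n$ themselves converge to $f^*$. Finite-dimensional spaces are closed under convergence in measure, which gives (i).

For the last assertion, take $w_1=\varepsilon xe^{\lambda_1t}\sin\pi y$ and $u_0\equiv\zeta/\varepsilon$. Because $0<\phi<1$, the argument of $\phi$ tends uniformly to $2\zeta x/\pi$ as $\varepsilon\to0$. Modulo multiples of $U(T)1$, the feature therefore tends to
$$\int_0^TU(t)\,\mathrm dt\ \big[\phi(2\zeta x/\pi)\big].$$
The operator here is injective. The functions $\phi(2\zeta x/\pi)$, $\zeta=1,2,\dots$, are linearly independent, as one sees from their poles nearest to $0$. Hence, for each $n$, some $n$ inputs have a Gram determinant that is a nonzero analytic function of $w_1\in C(\overline{\mathcal H_T})$.

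Choose countably many Cameron–Martin directions with dense span. The zero set of this determinant is covered by countably many sets $\{D=0,\ \partial_hD\ne0\}$, where $D$ is an iterated derivative along these directions and $h$ is one of them. Each such set meets every line parallel to $h$ in a countable set, so it has Gaussian measure zero. ∎

### C. Proof of Theorem VI.2

*Step 1: an explicit family of solutions.* Put $q=2d+2$, and let $H_{\rm odd}$ be the closed span of $\sin nq\pi x$, $n\ge1$. It consists of the functions obtained from $(0,1/q)$ by successive odd reflections. The function $\psi=\phi-1/2$ is odd.

Let $\bar u$ solve (IV.1) with $w_1=0$. Then
$$\langle\bar u(t)+1,\sin n\pi\cdot\rangle=\frac{e^{-\lambda_nt}}n\big(c_n(\xi)+b_n(t)\big),\qquad c_n(\xi)=n\langle u_0,\sin n\pi\cdot\rangle .$$
Here $b_n=0$ for even $n$, and $b_n=\frac2\pi(e^{\lambda_nt}-1)\big(1+\frac1{2\lambda_n}\big)$ for odd $n$.

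The forms $c_1,\dots,c_d$ are independent, because they are nonzero multiples of the rows of the discrete sine transform. Moreover, $c_{2d+1}=c_1$, while $b_{2d+1}(t)>b_1(t)$ for $t>0$. So the modes $n=1,\dots,d,2d+1$ give a basis of the affine functions of $\xi$. All these modes are orthogonal to $H_{\rm odd}$.

Write $\tilde\xi=(\xi,1)$ and $Z=(T/2,T)\times(0,1/q)$. Let $\vartheta:Z\to\mathbb R^{d+1}$ be bounded and measurable. Extend it by odd reflections in $x$, and by zero for $t\le T/2$. We can choose $w_1(t,x,\cdot)$ in the span of the above modes so that
$$\langle w_1(t,x,\cdot),\bar u(t)+1\rangle=\vartheta(t,x)\cdot\tilde\xi,\qquad\|w_1\|_\infty\le C\|\vartheta\|_\infty .$$
The function $\bar u(t)+\int_0^tU(t-\tau)\psi(\vartheta(\tau,\cdot)\cdot\tilde\xi)\,\mathrm d\tau$ then solves (IV.1), because its second term lies in $H_{\rm odd}$ and is annihilated by $w_1$. Consequently,
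$$\Phi_{w_1}(\xi)=\bar u(T)+\int_Z\psi(\vartheta(z)\cdot\tilde\xi)\,\kappa(z)\,\mathrm dz,\tag{VI.1}$$
where
$$\kappa(t,x)=2q\sum_{n\ge1}e^{-\lambda_{nq}(T-t)}\sin(nq\pi x)\sin(nq\pi\,\cdot).$$
The map $\kappa:Z\to H_{\rm odd}$ is continuous and integrable, since $\|\kappa\|\le C(T-t)^{-1/4}$. Fix $\delta_*>0$ such that $|\vartheta|\le\delta_*$ ensures $\|w_1\|_\infty\le\delta$.

*Step 2: approximation within a time slab.* Let $Z_j$, $j\ge1$, be the part of $Z$ where $2^{-j-1}T<T-t<2^{-j}T$. The vectors $\kappa(z)$, $z\in Z_j$, span a dense subspace of $H_{\rm odd}$, because $U(t)$ is injective.

The functions $\psi(\theta\cdot\tilde\xi)$ with $|\theta|\le\delta_*$ span a dense subspace of $C(\mathcal X)$. Indeed, a measure annihilating them annihilates the same functions for all $\theta$, by analyticity. It then vanishes by Cybenko's theorem [19].

Every continuous map $\mathcal X\to H_{\rm odd}$ is thus uniformly approximable by finite sums $\sum_l\gamma_l\psi(\theta_l\cdot\tilde\xi)\kappa(z_l)$. By oddness and continuity, we may take $\gamma_l>0$ and distinct $z_l\in Z_j$. Set $\vartheta=\theta_l$ on the disc of area $\varepsilon\gamma_l$ about $z_l$, and $\vartheta=0$ elsewhere in $Z_j$. The contribution of $Z_j$ to (VI.1), divided by $\varepsilon$, converges uniformly to that sum as $\varepsilon\to0$. It also has finite-dimensional span.

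*Step 3: a reference estimator.* Let $\mathsf T_\alpha$ be the tensor Chebyshev polynomials, and put
$$K(\xi,\xi')=\sum_{\alpha\in\mathbb N_0^d}(1+|\alpha|_\infty)^{-2\beta-d}\,\mathsf T_\alpha(\xi)\mathsf T_\alpha(\xi').$$
Let $\Phi^\circ$ be a map of the form (VI.1) whose values span a finite-dimensional space $F$, with $\vartheta=0$ on $Z_j$. Put $V=\{\langle w,\Phi^\circ\rangle:w\in F\}$. The reference estimator is $g^\circ+g$, where $g^\circ\in V$ and $g$ minimize
$$\sum_i\big(y_i-g^\circ(\xi_i)-g(\xi_i)\big)^2+\|g\|_K^2,\tag{VI.2}$$
and $\|\cdot\|_K$ is the reproducing kernel norm. For $m\ge\dim V$, analyticity shows that the vectors $\Phi^\circ(\xi_i)$ almost surely span $F$, so the estimator is unique.

Its prediction is $\sum_i\ell_i^*y_i$, where $\ell^*$ minimizes
$$\mathcal Q(\ell)=\Big\|K(\xi_0,\cdot)-\sum_i\ell_iK(\xi_i,\cdot)\Big\|_K^2+|\ell|^2+1$$
subject to $\sum_i\ell_i\Phi^\circ(\xi_i)=\Phi^\circ(\xi_0)$. This is the equivalence of smoothing splines and universal kriging [20]: the two sets of normal equations have the same symmetric matrix.

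We bound its truncated risk $\bar R_m^*$ by a leave-one-out argument, in the spirit of [21]. On all $m+1$ points, the fitted values are $\hat y=\mathbf Sy$, where
$$\mathbf I-\mathbf S=\lim_{\tau\to\infty}(\mathbf I+\mathbf K+\tau\mathbf K^\circ)^{-1}.$$
Here $\mathbf K$ and $\mathbf K^\circ$ are the Gram matrices of $K$ and $\Phi^\circ$. Thus $0\preceq\mathbf S\preceq\mathbf I$, and $y^\top(\mathbf I-\mathbf S)y$ is the minimum of (VI.2).

The prediction $\hat y_i^-$ made without point $i$ satisfies $\hat y_i=(1-\mathbf S_{ii})\hat y_i^-+\mathbf S_{ii}y_i$. Considering separately whether $\mathbf S_{ii}\le1/2$, we see that its truncated squared error is at most $8(\hat y_i-f^*(\xi_i))^2+16\mathbf S_{ii}$. Sum over $i$, and use $\mathbf S^2\preceq\mathbf S$ and $(\mathbf I-\mathbf S)^2\preceq\mathbf I-\mathbf S$. For every polynomial $g$, this gives
$$\bar R^*_m\le8\|f^*-g\|_{L_2(\mu)}^2+\frac{8\|g\|_K^2+24\,\mathbb E\operatorname{tr}\mathbf S}{m+1}.$$

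Splitting $K$ at $|\alpha|_\infty=n$ writes $\mathbf K+\tau\mathbf K^\circ$ as a sum of two positive semidefinite matrices. One has rank at most $\dim V+n^d$, and the other has trace at most $Cmn^{-2\beta}$. By eigenvalue interlacing,
$$\operatorname{tr}\mathbf S\le\dim V+n^d+Cmn^{-2\beta}.$$

For $f^*\in C^\beta$, Jackson's theorem [22] gives polynomials $g_l$ of coordinate degree less than $2^l$ with $\|f^*-g_l\|_\infty\le C2^{-l\beta}$. Orthogonality of the $\mathsf T_\alpha$ gives $\|g_l-g_{l-1}\|_K\le C2^{ld/2}$, and hence $\|g_l\|_K^2\le C2^{ld}$. Choose $n=2^l\asymp m^{1/(2\beta+d)}$. We obtain
$$\bar R_m^*\le Cm^{-2\beta/(2\beta+d)}\quad\text{whenever }m\ge(\dim V)^{(2\beta+d)/d}.\tag{VI.3}$$
For general $f^*$, the same estimates and the density of polynomials in $L_2(\mu)$ give $\bar R_m^*\to0$, uniformly over such $V$.

*Step 4: realizing the reference estimator.* The kernel $K(\xi,\xi')+e^{-n|\xi-\xi'|^2}$ has a continuous feature map with values in the infinite-dimensional space $H_{\rm odd}\cap F^\perp$. By Step 2, we can fill $Z_j$ so as to obtain $\Phi^{(n)}=\Phi^\circ+\varepsilon_n\Psi_n$, where $\varepsilon_n\to0$ and $\Psi_n$ is uniformly within $1/n$ of this feature map. In particular, the projection of $\Psi_n$ on $F$ tends uniformly to zero.

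Fix distinct points $\xi_0,\dots,\xi_m$ such that $\Phi^\circ(\xi_1),\dots,\Phi^\circ(\xi_m)$ span $F$. The interpolation coefficients $\ell^{(n)}$ minimize
$$\varepsilon_n^{-2}\Big\|\Phi^{(n)}(\xi_0)-\sum_i\ell_i\Phi^{(n)}(\xi_i)\Big\|^2.$$
The component in $F^\perp$ contributes a quadratic function whose coefficients converge to those of $\mathcal Q$. So the features are independent for large $n$.

At $\ell^*$, the whole expression tends to $\mathcal Q(\ell^*)$. Hence $\ell^{(n)}$ is bounded, and every limit point has $\mathcal Q\le\mathcal Q(\ell^*)$. The component in $F$ forces every limit point to satisfy the constraint. By strict convexity, $\ell^{(n)}\to\ell^*$.

*Step 5: alternation.* Start with $\Phi_{-1}=\Phi_0=\bar u(T)$. At stage $j\ge1$, we obtain $\Phi_j$ from $\Phi_{j-2}$ by filling $Z_j$. Choose increasing integers
$$N_j\ge(\dim\operatorname{span}\Phi_{j-2})^{(2\beta+d)/d},$$
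with $N_1$ depending only on $d$ and $\beta$. Since $\Phi_{j-1}$ has already been built, both $N_j$ and $N_{j+1}$ can be fixed before stage $j$.

Let $\ell^*$ be the reference coefficients for $\Phi^\circ=\Phi_{j-2}$. Call a feature map *$j$-accurate* if, for each $N_j\le m<N_{j+1}$, the training features are independent and
$$\|\ell-\ell^*\|_1<1/m$$
outside a subset of $\mathcal X^{m+1}$ of Lebesgue measure less than $m^{-m-2}$. By Step 4 and dominated convergence, $\Phi_j$ can be made $j$-accurate while being arbitrarily close to $\Phi_{j-2}$ in the uniform norm.

The coefficients depend continuously on independent features. By Fatou's lemma, there is therefore $\delta_j>0$ such that every measurable map uniformly within $\delta_j$ of $\Phi_j$ is also $j$-accurate. At each stage $j\ge2$ we require
$$\sup_{\mathcal X}\|\Phi_j-\Phi_{j-2}\|\le2^{-j}\min_{i<j}\delta_i.$$

Let $w'$ collect the odd slabs and $w''$ the even slabs. By (VI.1), their feature maps are the uniform limits of the odd and the even $\Phi_j$. They are thus $j$-accurate for all odd and all even $j$, respectively. Both have infinite-dimensional span, so both interpolate, by the argument of Section VI-B.

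Assign $[N_j,N_{j+1})$ to $\mathbb N'$ or $\mathbb N''$ according to the parity of $j$, and assign smaller $m$ arbitrarily. For $m\ge\max\{N_1,\|p\|_\infty\}$, the exceptional set has probability at most $1/m$. Hence
$$\bar R_m\le2\bar R_m^*+2/m^2+4/m.$$
For smaller $m$ we have $\bar R_m\le4$. Step 3 completes the proof. ∎

## VII. Conclusion

Among nonincreasing slowly varying rates, a fixed interpolating least-squares layer can attain exactly those with $\sum_m r_m/m=\infty$. With analytic features, an input density and noisy labels, its risk is unbounded. For the network of [1], under the assumptions of Section VI, two hidden weights are necessary and sufficient for learning by interpolation. The training error cannot guide a search toward them, since it vanishes at almost every weight.

These results concern expected risk in the continuum model, and we performed no numerical experiments. The experiments of [1] use far fewer grid points than samples, so they do not interpolate and are not contradicted. Our lower bounds do not cover hidden weights chosen from the labels. It remains open whether Bayesian optimization of a validation error can find good weights efficiently, and how fast the risk must grow along a subsequence for analytic features.
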